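\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\ldim}{ldim}
\DeclareMathOperator{\ecl}{ecl}
\DeclareMathOperator{\tr}{tr}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathbb K}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{{\bf 1}_n}

\title{\LARGE\bf What Triggering Times Reveal: Conditions for Generic Identifiability in Dynamic Event-Triggered Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An eavesdropper on an encrypted network still sees who broadcasts and when. We study what these data reveal under the two dynamic triggering laws of Yi, Liu, Dimarogonas and Johansson. We consider $n\ge3$ scalar integrators on any connected undirected graph and exact time stamps. The internal variables are driven by the states and share one decay rate, of which finitely many values are excluded. For almost every initial state, we prove that the triggering times are algebraically independent. We deduce that, under the first law, finitely many triggering times and their senders determine the weighted graph, and determine the states up to a common scale and offset, even if no parameter value is known. Under the second law the same holds if every agent broadcasts alone sufficiently often, and an example shows that this condition cannot simply be dropped. If the law, its parameters, the graph and the first sender at each time are known, a linear system recovers the states. For positive relative thresholds and almost all weights on a graph without leaves, this recovery needs no lone broadcasts.
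\end{abstract}

\section{INTRODUCTION}

In the average consensus problem, agents linked by a graph steer their states to the mean of the initial values \cite{olfati}. Under event-triggered control, an agent broadcasts only when a local test asks for it \cite{dfj,seyboth,survey}. Building on \cite{girard}, Yi, Liu, Dimarogonas and Johansson \cite{yi} gave each agent an internal dynamic variable. Their two triggering laws use no global parameter, converge exponentially and have no Zeno behavior. Later work added self-triggered implementations \cite{yi2} and designable minimum inter-event times \cite{berneburg}.

The states and the graph are often confidential. Privacy-preserving consensus schemes, including event-triggered ones, protect the content of the messages by encryption, offsets or noise \cite{ruan,rikos,noise}. A fixed periodic schedule says nothing about that content. An event-triggered schedule is computed from it, and remains visible when the messages are encrypted. We ask how much the schedule gives away.

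Timing is known to carry information. It can encode a band-limited signal \cite{lazar} and lower the data rate needed for stabilization \cite{khojasteh}, when the decoder knows the triggering rule. The closest work we know concerns spiking networks. The couplings of integrate-and-fire neurons with known parameters are computed from spike times in \cite{bussel}, and an approximate model-free method is given in \cite{casadiego}. Under the laws of \cite{yi}, the thresholds are hidden and depend on the whole past. Each event gives one quadratic equation for the initial state, as in phase retrieval \cite{balan}. However, the coefficients of these equations depend on the unknown state through the times, so they cannot be assumed generic. To our knowledge, no uniqueness theorem was available for this problem.

Our results hold for $n\ge3$ agents, exact time stamps and almost every initial state. They require that the internal variables are driven by the states and have a common decay rate outside a finite set (Assumption~\ref{ass}).
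\begin{itemize}
\item Under either law, the initial states and all distinct positive triggering times are algebraically independent (Theorem~\ref{thm1}).
\item Under the first law, finitely many times and their senders determine the weighted graph, and the states up to the unavoidable map $x\mapsto\alpha x+c\one$. No parameter value has to be known. Under the second law this holds if every agent broadcasts alone sufficiently often, which the eavesdropper can check (Theorem~\ref{thm2}).
\item If the law, its parameters, the graph and the first sender at each time are known, a linear system gives the states up to the same map. Lone broadcasts are then unnecessary if the relative thresholds are positive, there are no leaves, and no Laplacian eigenvector has a zero entry (Theorem~\ref{thm3}).
\end{itemize}
The internal variable is what drives the proofs. Its decay puts an exponential into every triggering equation, so Ax's theorem \cite{ax,kirby} applies. Once the times are independent, a polynomial identity satisfied by the observed schedule holds for every schedule. One passive observation then serves as a family of experiments that we can design.

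Section~\ref{pre} collects preliminaries and states the problem. Section~\ref{main} proves the three theorems, Section~\ref{ex} gives two examples, and Section~\ref{con} concludes.

\noindent{\bf Notations}: $\one$ is the all-ones vector, $\delta_j$ is the $j$th unit vector, and $K_n=I_n-\frac1n\one\one^\top$. $\Pi_A$ is the projection onto the coordinates in $A$. For a quadratic form $q$, $q(y,z)$ is its symmetric bilinear form. For a field $\F\subset\R$ and a real tuple $y$, $\td(y/\F)$ is the transcendence degree of $\F(y)$ over $\F$, and $\ldim(y/\F)$ is the dimension of the $\mathbb Q$-span of the entries of $y$ in $\R/\F$.

\section{PRELIMINARIES}\label{pre}

\subsection{Algebraic Graph Theory}

All graphs are undirected and connected, with agents $\mathcal V=\{1,\dots,n\}$, $n\ge3$, weights $a_{ij}\ge0$, neighbor sets $\mathcal N_i$, Laplacian $L$ and degrees $d_i=L_{ii}$. A leaf is an agent with one neighbor. Let
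\[
q_i(z)=\frac12\sum_{j}a_{ij}(z_j-z_i)^2 .
\]
This form is positive semi-definite, with rank $|\mathcal N_i|$ and trace $d_i$, and $\sum_iq_i(z)=z^\top Lz$. Since $n\ge3$, any two of the linear forms $(Lz)_i$ are independent. For $A\subseteq\mathcal V$, we call $z\ne0$ an \emph{$A$-mode} if $\Pi_ALz=\lambda z$ for some $\lambda>0$.

\begin{lemma}\label{graph}
(a) For all $i,j$ there is $r\in\{2,\dots,n\}$ with $(L^r)_{ij}\ne0$.
(b) If $i\in A$, some $A$-mode has $d_iz_i^2>\frac12q_i(z)$.
(c) If $i\notin A$ has a neighbor in $A$, some $A$-mode has $(Lz)_i\neq0$.
\end{lemma}
{\bf Proof}: By interpolation at the positive eigenvalues, $K_n$ is a linear combination of $L^2,\dots,L^n$. It has no zero entry, which gives (a). The $A$-modes contain an orthonormal basis of the vectors supported on $A$ if $A\ne\mathcal V$, and of $\one^\perp$ if $A=\mathcal V$. This gives (c). For $i\in A$, the sum of $d_iz_i^2$ over this basis is at least $\frac23d_i$, while the sum of $q_i(z)$ is at most $d_i$. This gives (b). \hfill$\square$

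\subsection{A Transcendence Lemma}

We use Kirby's form \cite[Theorems 1.1 and 1.2]{kirby} of Ax's theorem \cite{ax}. For $B\subset\R$, let $\ecl(B)$ consist of the coordinates of the real solutions, with nonsingular Jacobian, of square systems of exponential polynomial equations over $B$. It is a subfield that is closed under $\exp$ and relatively algebraically closed in $\R$. Kirby proves that $\ecl$ is a pregeometry, so that it has an additive dimension function $\dim$, and that
\begin{equation}\label{kirby}
\td(y,e^y/\F)\ge\ldim(y/\F)+\dim(y/\F)
\end{equation}
for $\F=\ecl(B)$ and every real tuple $y$.

\begin{lemma}\label{axlem}
Let $B$ be finite and $\F=\ecl(B)$. Almost every $p\in\R^n$ satisfies, for all real tuples $y$,
\begin{equation}\label{gen}
\td(p,y,e^y/\F)\ge n+\ldim(y/\F).
\end{equation}
\end{lemma}
{\bf Proof}: Nonsingular solutions are isolated, so the closure of a countable set is countable. The set of $p$ with $p_j\in\ecl(B\cup\{p_1,\dots,p_{j-1}\})$ is $\sigma$-compact and has countable sections in $p_j$, so it is null. Hence $\dim(p/\F)=n$ almost everywhere. For such $p$,
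\[
\td(p/\F(y,e^y))\ge\dim(p/\F,y)\ge n-\dim(y/\F).
\]
Adding (\ref{kirby}) gives (\ref{gen}). \hfill$\square$

\subsection{Problem Formulation}

The agents have scalar states, all broadcast at time $0$, and obey
\begin{equation}\label{sys}
\dot x=-L\hat x,\qquad e=\hat x-x,
\end{equation}
where $\hat x_i$ is the value of $x_i$ at the latest broadcast of agent $i$. The continuous law (C) and the discontinuous law (D) of \cite{yi} use
\begin{align}
f_i&=d_ie_i^2-\tfrac{\sigma_i}{2}q_i(x),\tag{C}\\
f_i&=d_ie_i^2-\tfrac{\sigma_i}{2}q_i(\hat x).\tag{D}
\end{align}
In both cases agent $i$ has an internal variable
\begin{equation}\label{eta}
\dot\eta_i=-\beta\eta_i-\xi_if_i,\qquad\eta_i(0)>0,
\end{equation}
and broadcasts when $\theta_if_i\le\eta_i$ would otherwise fail. The parameters are \emph{admissible} if $\beta>0$, $\xi_i\in[0,1]$, $\sigma_i\in[0,1)$ and $\theta_i>(1-\xi_i)/\beta$. In \cite{yi} the rate $\beta$ may depend on the agent; here it does not. Theorems 1 and 2 of \cite{yi} and their proofs show that $\eta_i>0$, that the triggering times do not accumulate, that $\eta\to0$, and that every $x_i$ tends to the initial average.

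Let $0<t_1<t_2<\cdots$ be the times at which some agent broadcasts, and let $A_k$ be the set of senders at $t_k$. We call $k$ an \emph{instant}. At least one $i\in A_k$ satisfies
\begin{equation}\label{init}
\theta_if_i(t_k^-)=\eta_i(t_k)>0,
\end{equation}
and is called an \emph{initiator}. Under (D), other agents may follow at the same instant because $q_i(\hat x)$ drops. The order in which such a cascade is resolved will not matter. Under (C), or if $\sigma_i=0$, agent $i$ is an initiator whenever it broadcasts.

\begin{definition}
A \emph{record} is a list $(t_k,A_k)_{k\le N}$. An instant is \emph{solo} if $|A_k|=1$. A block of consecutive instants is a \emph{sweep} if every agent broadcasts in it, and a \emph{round} if every agent has a solo instant in it. A record has $r$ rounds (sweeps) if it can be cut into $r$ such blocks.
\end{definition}

Replacing $(x(0),\eta(0))$ by $(\alpha x(0)+c\one,\alpha^2\eta(0))$, $\alpha\ne0$, leaves the record unchanged. The problem is whether the record leaves any other doubt about $L$ and $x$.

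For a polynomial $f$ of degree at most two, put
\[
\cR f(t)=\int_0^\infty e^{-\beta s}f(t-s)\,ds=\frac{f(t)}\beta-\frac{\dot f(t)}{\beta^2}+\frac{\ddot f(t)}{\beta^3}.
\]
Then $\cR$ inverts $\beta+\frac d{dt}$, and $\theta_i+\xi_i\cR$ is invertible on these polynomials. We say that agent $i$ has \emph{type C} if the law is (C) and $\sigma_i>0$, and \emph{type D} otherwise. If $x(0)=z$ and $u=-Lz$, then before the first instant $f_i$ equals
\[
f_i^0(t)=\begin{cases}d_iu_i^2t^2-\frac{\sigma_i}2q_i(z+tu)&\text{(type C)},\\
d_iu_i^2t^2-\frac{\sigma_i}2q_i(z)&\text{(type D)}.\end{cases}
\]
Let $Q_i(u)$ be its coefficient of $t^2$, and let $P_i^0=(\theta_i+\xi_i\cR)f_i^0$. For both types,
\begin{equation}\label{Qpos}
Q_i(L\delta_i)\ge(1-\sigma_i)d_i^3>0.
\end{equation}

\begin{assumption}\label{ass}
The parameters are admissible and every $\xi_i>0$. As quadratic forms in $z$, all $P_i^0(0)$ are nonzero, and the $n$ forms $\xi_i\cR f_i^0(0)/\eta_i(0)$ are distinct.
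\end{assumption}

\begin{remark}
When the other data are fixed, the conditions on the forms exclude only finitely many $\beta$. Indeed, $\beta^3P_i^0(0)$ is a polynomial in $\beta$ with constant term $2\xi_iQ_i(u)\ne0$. The polynomial $\beta^3\cR f_i^0(0)$ has $\beta^2$-coefficient $-\sigma_iq_i(z)/2$, and equals $2d_iu_i^2$ if $\sigma_i=0$. For $i\ne j$, neither $q_i,q_j$ nor $u_i^2,u_j^2$ are proportional.
\end{remark}

From now on Assumption~\ref{ass} holds, and $\F=\ecl(B)$, where $B$ consists of the weights, the parameters and the $\eta_i(0)$. We call $x(0)$ \emph{generic} if $p=x(0)$ satisfies (\ref{gen}) for all $y$. Almost every initial state is generic.

\section{IDENTIFICATION FROM TRIGGERING TIMES}\label{main}

We first prove that the times are independent. We then treat an eavesdropper who does not know the network, and finally one who does.

\subsection{Independence of the Triggering Times}

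Fix the sets $A_k$ of an execution and an initiator $i_k$ for each instant. Replace $x(0)$ and the $t_k$ by indeterminates $z$ and $\tau_k$, with $\tau_0=0$. The \emph{formal execution} is $X_0=\hat X_0=z$ and
\begin{align*}
X_k&=X_{k-1}-(\tau_k-\tau_{k-1})L\hat X_{k-1},\\
\hat X_k&=\hat X_{k-1}+\Pi_{A_k}(X_k-\hat X_{k-1}).
\end{align*}
We may substitute any numbers for the $\tau_k$, increasing or not. Let $f_{i,k}(t)$ be $f_i$ evaluated at $\hat x=\hat X_k$ and $x=X_k-(t-\tau_k)L\hat X_k$. It is a quadratic form in $z$ and has degree at most two in $t$. Put
\begin{align*}
P_{i,k}&=(\theta_i+\xi_i\cR)f_{i,k},\\
\Delta_{i,k}&=\xi_i\cR(f_{i,k}-f_{i,k-1})(\tau_k).
\end{align*}
In the actual execution, (\ref{eta}) gives $\eta_i=S_{i,k}e^{-\beta t}-\xi_i\cR f_{i,k}$ on $[t_k,t_{k+1}]$, with constants $S_{i,k}$. By (\ref{init}) and the continuity of $\eta$,
\begin{align}
S_{i,0}&=\omega\eta_i(0)+\xi_i\cR f_i^0(0),\nonumber\\
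S_{i,k}&=S_{i,k-1}+E_k\Delta_{i,k},\label{Srec}\\
S_{i_k,k-1}&=E_k\,P_{i_k,k-1}(\tau_k),\label{Erec}
\end{align}
where $\omega=1$, $z=x(0)$, $\tau_k=t_k$ and $E_k=e^{\beta t_k}$.

In the formal execution, we let $\omega$ be a further indeterminate and \emph{define} $S_{i,k}$ and $E_k$ by these equations. When all $\tau_k$ are zero, $P_{i,k}=P_i^0$ and $\Delta_{i,k}=0$. By Assumption~\ref{ass}, the definitions therefore give rational functions, and $S_{i,k}$ reduces to $S_{i,0}$ at zero times. It follows that, for each $k$,
\begin{equation}\label{nonprop}
\parbox{.8\linewidth}{$S_{1,k},\dots,S_{n,k}$ are pairwise non-proportional polynomials of degree one in $\omega$ over $\R(z,\tau_1,\dots,\tau_k)$.}
\end{equation}
Under $(z,\omega)\mapsto(\alpha z,\alpha^2\omega)$, all $S_{i,k}$ and $P_{i,k}$ are multiplied by $\alpha^2$. So an identity between ratios $S/P$ that holds for $\omega=1$ holds for all $\omega$.

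We say that instant $l$ \emph{affects} agent $i$ if $i\in A_l$ or $f_{i,l}\neq f_{i,l-1}$. The next lemma contains the explicit computations that we need. In it, we set $\tau_1=\dots=\tau_{l-1}=0$ and $\tau_l=\tau$. We write $A=A_l$, $f^0=f_i^0$, $P^0=P_i^0$, $f^+=f_{i,l}$, $P^+=P_{i,l}$, $\Delta=\Delta_{i,l}$, and
\[
\Gamma(\tau)=P^0(\tau)+\Delta=\theta_if^0(\tau)+\xi_i\cR f^+(\tau).
\]

\begin{lemma}\label{local}
(a) The leading coefficient of $P^0$ is not identically zero in $z$. If $i$ is not a leaf, neither is its discriminant.

(b) Suppose that $l$ affects $i$, and for type C that $A=\{j\}$ with $j\ne i$. Then $\Delta\not\equiv0$.

(c) Suppose that $i\in A$, and for type C that $A=\{i\}$. Then there are no $\rho\in\mathbb Q$ and $c\in\R$ such that
\begin{equation}\label{bad}
|\Gamma(\tau)|\,|P^0(\tau)|^\rho=e^{\beta c}|P^0(0)|^\rho\,|P^+(\tau+\rho\tau+c)|
\end{equation}
for all real $z,\tau$. Here negative powers are moved to the other side.
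\end{lemma}
{\bf Proof}: The first claim of (a) follows from (\ref{Qpos}).

\emph{Type D.} With $\gamma=\xi_i/(\beta\theta_i+\xi_i)\in(0,1)$,
\begin{equation}\label{square}
\frac{P^0(t)}{\theta_i+\xi_i/\beta}=d_iu_i^2\Big[\Big(t-\frac\gamma\beta\Big)^2+\frac{2\gamma-\gamma^2}{\beta^2}\Big]-\frac{\sigma_i}2q_i(z).
\end{equation}
This gives (a), because $q_i$ has rank at least two if $i$ is not a leaf.

Let $i\notin A$. If $l$ affects $i$, then $i$ has a neighbor in $A$. Take the mode of Lemma~\ref{graph}(c) and $\tau=2/\lambda$. The instant changes $\hat x$ from $z$ to $-z$, so $(f^+-f^0)(\tau+s)=-4d_iu_i^2\tau s$ and $\Delta\ne0$.

Let $i\in A$, and take the mode of Lemma~\ref{graph}(b). Then $u_i=-\lambda z_i\ne0$ and $f^0(1/\lambda)>0$. The instant multiplies $\hat x$ by $1-\lambda\tau$, so
\begin{align*}
f^+(\tau+s)&=(1-\lambda\tau)^2f^0(s),\\
P^+(\tau+s)&=(1-\lambda\tau)^2P^0(s),\\
\Gamma(\tau)&=\theta_if^0(\tau)+\xi_i(1-\lambda\tau)^2\cR f^0(0).
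\end{align*}
If $\Delta\equiv0$, then $\cR f^0$ has a double zero at $1/\lambda$. This forces $f^0(1/\lambda)=0$, so (b) holds.

For (c), note that $\Gamma(1/\lambda)>0$, while the last factor of (\ref{bad}) vanishes to second order at $1/\lambda$. Hence $\rho\ne0$, that factor has degree four in $\tau$, and $P^0(0)\ne0$. The polynomial $\Gamma$ is not constant, because $f^0$ is even and not constant. Comparing degrees gives $\rho\in\{1,\frac32\}$. Thus $P^0$ must have a double zero at $1/\lambda$, and $1/\lambda=\gamma/\beta$. But at this point (\ref{square}) equals $d_iz_i^2(2-\gamma)/\gamma-\sigma_iq_i(z)/2>0$.

\emph{Type C.} Choose $z^\circ$ with $-Lz^\circ=\delta_j-\delta_m$, where $j\in\mathcal N_i$ and $m\notin\{i,j\}$. For $z=z^\circ$ we have $u_i=0$ and $Q_i(u)<0$. Hence $f^0\le0$, and $P^0$ is a strictly negative polynomial of degree two. This gives (a).

For (b), let $A=\{j\}$ and $v=-L\delta_j$. After the instant, $x(\tau+s)=z+(\tau+s)u+s\tau u_jv$. Expanding $f_i$ gives
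\[
\frac{\beta^3\Delta}{\xi_i\tau u_j}=(4-2\beta\tau)Q_i(u,v)+\beta\sigma_iq_i(z,v)+2\tau u_jQ_i(v).
\]
If this vanishes identically, then $\beta Q_i(u,v)=u_jQ_i(v)$ for all $u\perp\one$. Taking $u=v$ gives $Q_i(v)=0$. Therefore $Q_i(u,v)=0$, and then $q_i(z,v)=0$ for all $z$. From $q_i(v)=Q_i(v)=0$ we see that $v$ vanishes on $\{i\}\cup\mathcal N_i$. So $l$ does not affect $i$.

For (c), first take $z=\delta_i$. If $\rho\ne0$, the last factor of (\ref{bad}) has degree four by (\ref{Qpos}). Since $\deg\Gamma\le2$, this excludes $\rho<0$. Next take $z=z^\circ$. The instant then changes nothing, so $P^+=P^0$ and $\Gamma=P^0$. Degrees and leading coefficients in (\ref{bad}) give $\rho=0$ and $c=0$. Hence $\Gamma(\tau)=\pm P^+(\tau)$ identically in $z$ and $\tau$. The sign is plus, since both sides equal $P^0(0)$ at $\tau=0$. But $\Gamma(\tau)-P^+(\tau)=\theta_id_iu_i^2\tau^2\not\equiv0$. \hfill$\square$

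\begin{theorem}\label{thm1}
Consider (\ref{sys}) with either law. Suppose that Assumption~\ref{ass} holds and $x(0)$ is generic. Then the numbers
\[
x_1(0),\dots,x_n(0),\ t_1,t_2,\dots
\]
are algebraically independent over $\F$. Moreover, each instant has exactly one initiator, and each agent broadcasts infinitely often.
\end{theorem}
{\bf Proof}: Write $p=x(0)$. We prove the first two claims by induction on the instant $k$. The entries of $p$ are independent by (\ref{gen}). Suppose that both claims hold before instant $k$. Under (C), all earlier instants are then solo, as Lemma~\ref{local} requires.

(i) \emph{Reduction to a linear relation.} By the induction hypothesis, no nonzero polynomial over $\F$ vanishes at $(p,t_1,\dots,t_{k-1})$. So the formal $E_m$, $m<k$, evaluate to $e^{\beta t_m}$, and $S_{i_k,k-1}$ evaluates to a nonzero number. By (\ref{Erec}), $P_{i_k,k-1}(t_k)\ne0$ and
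\begin{equation}\label{rational}
e^{\beta t_m}\in\F(p,t_1,\dots,t_m),\qquad m\le k.
\end{equation}
Apply (\ref{gen}) to $y=(\beta t_1,\dots,\beta t_k)$. It proves independence unless
\begin{equation}\label{rel}
\textstyle\sum_{m\le k}r_mt_m=c_0\in\F
\end{equation}
for some integers $r_m$ with $r_k\ne0$. Assume (\ref{rel}), and solve the equation $\sum r_m\tau_m=c_0$ for $\tau_k$. Since $e^{\beta c_0}\in\F$, the induction hypothesis shows that
\begin{equation}\label{mult}
\textstyle\prod_{m\le k}E_m^{r_m}=e^{\beta c_0}
\end{equation}
holds identically in $z,\omega,\tau_1,\dots,\tau_{k-1}$.

(ii) \emph{Factorization in $\omega$.} As a polynomial in $\omega$, $E_m$ is proportional to $S^{(m)}:=S_{i_m,m-1}$. By unique factorization, the $r_m$ sum to zero on each class of proportional $S^{(m)}$. We now find these classes.

Let $i=i_m$, and let $m^-$ be the last instant before $m$ that affects $i$, with $m^-=0$ if there is none. Then $S^{(m)}=S_{i,m^-}$. Call $m$ a \emph{repeat} if $m^-\ge1$ and $i_{m^-}=i$. For a repeat with $l=m^-$, (\ref{Srec}) and (\ref{Erec}) give
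\begin{equation}\label{G}
G_m:=\frac{E_m}{E_l}=\frac{P_{i,l-1}(\tau_l)+\Delta_{i,l}}{P_{i,l}(\tau_m)}.
\end{equation}
This depends only on $z,\tau_1,\dots,\tau_l$ and $\tau_m$. In particular, $m$ and $m^-$ lie in the same class.

If $m$ is not a repeat, we claim that no $m'<m$ lies in its class. For $m^-<m'<m$ this follows from (\ref{nonprop}), because $S^{(m)}=S_{i,m'-1}$ and $i_{m'}\ne i$. For $m'\le l=m^-$, let $j=i_l\neq i$ and write
\[
S^{(m)}=S_{i,l-1}+\phi\,S_{j,l-1},\qquad\phi=\Delta_{i,l}/P_{j,l-1}(\tau_l).
\]
None of $S_{i,l-1}$, $S_{j,l-1}$ and $S^{(m')}$ involves $\tau_l$. If $S^{(m)}$ were proportional to $S^{(m')}$, then by (\ref{nonprop}) $\phi$ would not involve $\tau_l$ either. Thus
\[
\Delta_{i,l}\,P_{j,l-1}(0)=\Delta_{i,l}|_{\tau_l=0}\,P_{j,l-1}(\tau_l).
\]
Setting $\tau_1=\dots=\tau_{l-1}=0$ gives $\Delta\,P_j^0(0)\equiv0$. This contradicts Lemma~\ref{local}(b) and proves the claim.

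The classes are therefore chains of repeats. So (\ref{rel}) and (\ref{mult}) can be rewritten as
\begin{equation}\label{chain}
\prod G_m^{\rho_m}=e^{\beta c_0}\quad\text{on}\quad\sum\rho_m(\tau_m-\tau_{m^-})=c_0,
\end{equation}
where the integers $\rho_m$ are not all zero, and vanish unless $m$ is a repeat.

(iii) \emph{Contradiction.} Distinct repeats have distinct $m^-$. Among those with $\rho_m\ne0$, choose $m$ with the largest $l=m^-$. Put $\rho=-\rho_l/\rho_m$ and $c=c_0/\rho_m$. Clear denominators in (\ref{chain}), and substitute
\[
\tau_l=\tau,\qquad\tau_m=\tau+\rho\tau+c,
\]
with all other times zero. These values satisfy the linear constraint. By (\ref{G}), $G_m$ becomes $\Gamma(\tau)/P^+(\tau_m)$, and $G_l$, if present, becomes $P^0(0)/P^0(\tau)$. In every other factor, numerator and denominator become the same nonzero form $P_j^0(0)$ and cancel. We obtain (\ref{bad}), contrary to Lemma~\ref{local}(c). Hence $p,t_1,\dots,t_k$ are independent.

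If $i\ne j$ were both initiators at $k$, then $S_{i,k-1}/P_{i,k-1}(\tau_k)=S_{j,k-1}/P_{j,k-1}(\tau_k)$ would hold identically, contrary to (\ref{nonprop}). This completes the induction.

(iv) \emph{Infinitely many broadcasts.} Let $\|v\|_L^2=v^\top Lv$. Summing the triggering inequalities gives, as $t\to\infty$,
\[
\|e\|_L^2\le2\sum_id_ie_i^2\le\max_i\sigma_i\,(\|x\|_L+\|e\|_L)^2+o(1).
\]
Since $\|x\|_L\to0$, we get $\|e\|_L\to0$ and then $e\to0$. So the last broadcast value of an agent, if there were one, would equal the initial average. This is a polynomial relation between $p$ and the times. It is nontrivial at zero times, and therefore impossible. \hfill$\square$

\begin{remark}\label{rounds}
Every generic execution thus has infinitely many sweeps. Under (C), or if all $\sigma_i=0$, every instant is solo and there are infinitely many rounds.
\end{remark}

\subsection{Unknown Network}

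We use two substitutions as experiments. Both start from $x=\hat x=y$ at a formal time $T$, with $u=-Ly$.

In a \emph{step} of length $g$, every instant of a sweep gets the time $T+g$. It ends with $x=\hat x=(I_n-gL)y$.

In a \emph{probe} of agent $j$, a solo instant of $j$ gets the time $T+\tau$, and all other instants of its round and of the next round get the time $T$. The flow runs forward with velocity $u$, and backward with velocity $u-\tau u_jL\delta_j$. So the probe ends at time $T$ with
\[
x=\hat x=y+h\,u_jL\delta_j,\qquad h=\tau^2.
\]

A \emph{window} is a block of $n+7$ consecutive rounds. Let $T$ be the time of its first instant. For the rest of this section, write
\[
z=x(T)=\Phi x(0),\qquad u=-Lz.
\]
The matrix $\Phi$ is polynomial in the times, fixes $\one$, and equals $I_n$ at zero times. By Theorem~\ref{thm1}, $\Phi$ is invertible and the entries of $z$ are algebraically independent over $\F(t_1,t_2,\dots)$. In particular, all $u_j\ne0$.

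Give the time $T$ to all of round 1, probe agent $m$ in rounds 2 and 3, and probe agent $j$ in rounds 4 and 5. The result is
\begin{equation}\label{zh}
z(h)=z+h_1u_mL\delta_m+h_2\big(u_j-h_1(L^2)_{jm}u_m\big)L\delta_j.
\end{equation}
We call the instants after round 5 \emph{late}. For a late instant $k$ with initiator $i$, start from $x=\hat x=y$ at time $T$ and run the late instants before $k$ at their recorded times. Let $F(y)\in\R^3$ be the coefficient vector of the resulting $P_{i,k-1}$. Its entries are quadratic forms in $y$.

\begin{lemma}\label{window}
For generic $x(0)$, the last two rounds of every window contain an instant $k$, whose initiator $i$ is not a leaf, with the following properties.

(a) The entries of $F$ have no common factor.

(b) Let the late times be algebraically independent over a field $\K$ with $\F(T)\subseteq\K\subset\R$. Then $F(y)\ne0$ for every $y\in\K^n$ with $Ly\ne0$. This also holds if $F$ is formed for any other agent, either law, and any graph and admissible parameters with values in $\K$.

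(c) Let $H(h)$ be a polynomial vector of degree at most two in each of $h_1,h_2$. If $H(h)\times F(z(h))\equiv0$, then $H(h)=\mu F(z(h))$ for a constant $\mu$.
\end{lemma}
{\bf Proof}: (a) Fix an agent $i$ that is not a leaf. The triples of quadratic forms with a common factor form an algebraic set defined over $\mathbb Q$. By Theorem~\ref{thm1}, it suffices to find one substitution for the late times under which the coefficients of $f_{i,k-1}$ have no common factor.

If $\sigma_i>0$, let $k$ be a solo instant of $i$ in the last round, and set all late times to $T$. The coefficients of $f_{i,k-1}(T+s)$ include $-\sigma_iq_i(y)/2$ and $Q_i(Ly)$. The first is semi-definite of rank at least two, hence irreducible over $\R$. The second has rank one for type D, and is indefinite for type C by (\ref{Qpos}) and the choice of $z^\circ$. So they are coprime.

If $\sigma_i=0$, take a solo instant of a neighbor $j$ in the next-to-last round, and let $k$ be the next broadcast of $i$. Give the solo instant the time $T+1$ and the other late instants the time $T$. With $v=-Ly$, for some constant $c$,
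\[
f_{i,k-1}(T+s)=d_i\big(a_{ij}v_j-s(v_i+cv_j)\big)^2.
\]
The forms $v_j^2$ and $(v_i+cv_j)^2$ are coprime.

(b) Again one substitution suffices. Let $v=-Ly$ and choose $j$ with $v_j\ne0$. Probe $j$ in rounds 6 and 7, make $n-2$ steps, and give the remaining instants the time of the last step. The final velocity is
\[
\textstyle\prod_{r=1}^{n-2}(I_n-g_rL)\,(v-hv_jL^2\delta_j).
\]
By Lemma~\ref{graph}(a), its $i$th entry is nonzero for some $h>0$ and real $g_r$. At a state with $x=\hat x$ and $\dot x_i\ne0$, the polynomial $f_i$ is nonzero: it starts at a negative value if $\sigma_i>0$, and it has degree two if $\sigma_i=0$. Nothing here depends on the choice of agent, law, graph or parameters.

(c) By (a), the complex zero set $Z$ of $F$ has codimension at least two. So each set $Z+\mathbb CL\delta_j$ lies in a proper algebraic set defined over $\F(t_1,t_2,\dots)$, which does not contain $z$. Hence $F(z(h_1,0))$ has no complex zero. Its coefficient of $h_1^2$ is $u_m^2F(L\delta_m)$, which is nonzero by (b). The ratio of $H(h_1,0)$ to $F(z(h_1,0))$ is thus a rational function without a pole, even at infinity, and so it is a constant $\mu$. For all but finitely many $h_1$, the same argument applies in the variable $h_2$. \hfill$\square$

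\begin{theorem}\label{thm2}
Consider (\ref{sys}) with either law. Suppose that Assumption~\ref{ass} holds, $x(0)$ is generic, and the record $(t_k,A_k)_{k\le N}$ has $(n+7)^3$ rounds. Let a second execution have the same record. It may use either law, any connected undirected graph on $\mathcal V$ with Laplacian $\tilde L$, any admissible parameters with common rate $\tilde\beta$, and any initial values. Then $\tilde\beta=\beta$, $\tilde L=L$, and there are $\alpha\ne0$ and $c$ with
\[
\tilde x(t)=\alpha x(t)+c\one,\qquad0\le t\le t_N.
\]
Under (C), or if all $\sigma_i=0$, the condition on rounds holds for all large $N$.
\end{theorem}
{\bf Proof}: The last claim is Remark~\ref{rounds}. A tilde marks the quantities of the second execution. Its weights, parameters and initial values form a tuple $w$ of $M=\binom n2+5n+1$ real numbers. Let
\[
\K_k=\F\big(x(0),w,t_1,\dots,t_k,e^{\tilde\beta t_1},\dots,e^{\tilde\beta t_k}\big).
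\]
By (\ref{Erec}) and (\ref{rational}), the two initiators at instant $k$ give
\begin{equation}\label{two}
e^{\beta t_k}P(t_k)=S,\qquad e^{\tilde\beta t_k}\tilde P(t_k)=\tilde S,
\end{equation}
where $S$, $\tilde S$ and the coefficients of $P,\tilde P$ lie in $\K_{k-1}$. We have $S\neq0$ and $\deg P=2$ by Theorem~\ref{thm1} and Lemma~\ref{local}(a), and $\tilde P\not\equiv0$ by (\ref{init}).

(i) \emph{The ratio of the rates is rational.} By the second equation of (\ref{two}), each instant adds at most one to the transcendence degree, so $\td(\K_N/\F)\le n+M+N$. Apply (\ref{gen}) to the $2N$ numbers $\beta t_k,\tilde\beta t_k$. Modulo $\F$, they span a $\mathbb Q$-space of dimension at most $N+M\le2N-2$. Hence there are two independent relations
\[
\tilde\beta\ell_r(t)=\beta\ell_r'(t)+c_r,\qquad r=1,2,
\]
with rational linear forms $\ell_r,\ell_r'$ and $c_r\in\F$. The forms $\ell_1,\ell_2$ are independent, because the times satisfy no linear relation. By Theorem~\ref{thm1},
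\[
\ell_2\,(\beta\ell_1'+c_1)=\ell_1\,(\beta\ell_2'+c_2)
\]
is a polynomial identity. So $\ell_1$ divides $\beta\ell_1'+c_1$, and $\tilde\beta=\rho\beta$ for some positive $\rho\in\mathbb Q$.

(ii) \emph{A good window.} Now $\K_k$ is algebraic over $\F(x(0),w,t_1,\dots,t_k)$. Call $k$ \emph{good} if $t_k$ is transcendental over $\K_{k-1}$. Since $\td(\K_0/\F)\le n+M$ and $\td(\K_N/\F)\ge n+N$, at most $M$ instants are not good. The record contains $(n+7)^2>M$ disjoint windows, so one of them consists of good instants. Fix it. Its times are algebraically independent over the field $\K_a$ that precedes it.

At a good instant, (\ref{two}) gives $(S/P)^\rho=\tilde S/\tilde P$ identically in $t$, after clearing the denominator of $\rho$. In particular, $\deg\tilde P=2\rho>0$. At the instant $k$ of Lemma~\ref{window}, $P$ has two distinct complex roots by Lemma~\ref{local}(a). Both are roots of $\tilde P$. Therefore $\rho=1$, and $\tilde P$ is proportional to $P$.

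We also note that $\tilde z=\tilde x(T)$ has $\tilde u:=-\tilde L\tilde z\ne0$. Otherwise, as $T$ is transcendental over $\K_a$, the affine function $\tilde L\tilde x(t)$ would vanish on $[t_a,T]$. Then $\tilde x$ would be constant there, and $\tilde P$ would be constant at the first instant of the window.

(iii) \emph{Probing.} At instant $k$, the cross product of the coefficient vectors of $P$ and $\tilde P$ vanishes. It is a polynomial over $\K_a$ in the times of the window, so it vanishes identically. Substituting the two probes gives
\[
\tilde F(\tilde z(h))\times F(z(h))\equiv0 .
\]
By Lemma~\ref{window}(c), $\tilde F(\tilde z(h))=\mu F(z(h))$. By Lemma~\ref{window}(b), $\tilde F(\tilde z)\ne0$, so $\mu\ne0$. Compare the coefficients of $h_2^2$, using (\ref{zh}):
\begin{multline*}
\big(\tilde u_j-h_1(\tilde L^2)_{jm}\tilde u_m\big)^2\tilde F(\tilde L\delta_j)\\
=\mu\big(u_j-h_1(L^2)_{jm}u_m\big)^2F(L\delta_j).
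\end{multline*}
The right side is nonzero at $h_1=0$. Hence $\alpha_j:=\tilde u_j/u_j\ne0$, and the two affine functions of $h_1$ are proportional. This says that
\[
(\tilde L^2)_{jm}\,\alpha_m=\alpha_j\,(L^2)_{jm}\qquad\text{for all }j,m.
\]
Summing over $j$ shows that $(\alpha_1,\dots,\alpha_n)^\top\in\ker L^2$. So all $\alpha_j$ equal one number $\alpha$, and $\tilde L^2=L^2$. Positive semi-definite square roots are unique, so $\tilde L=L$.

Finally, $\tilde u=\alpha u$ gives $\tilde z=\alpha z+c\one$. Both executions now have the same matrix $\Phi$, so $\tilde x(0)=\alpha x(0)+c\one$. The claim on $[0,t_N]$ follows because (\ref{sys}) is linear for a fixed record. \hfill$\square$

\begin{remark}
The second execution need not be generic, so the record has no exceptional explanation in the stated class. Two known, distinct state values fix $\alpha$ and $c$. Keeping $\eta(0)$ and the parameters secret does not prevent identification. The count in step (ii) is in the spirit of \cite{sontag}, where finitely many generic experiments replace all experiments. Here the experiments are supplied by Theorem~\ref{thm1}.
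\end{remark}

\subsection{Known Network}

Suppose that the eavesdropper knows $L$, the law, its parameters, and the initiator $i_k$ of each instant. The initiator is the first sender, and at a solo instant the only one. The values $\eta_i(0)$ may remain secret.

Along the recorded schedule, $f_i(t)$ is a known quadratic form in the initial state. Let $W_k$ be the symmetric matrix of the form
\[
\theta_ie^{\beta t_k}f_i(t_k^-)+\xi_i\int_0^{t_k}e^{\beta t}f_i(t)\,dt,\qquad i=i_k.
\]
Following the lifting used in phase retrieval \cite{balan}, consider the linear system
\begin{equation}\label{lin}
\tr(W_kY)=\zeta_{i_k}\ \ (k\le N),\quad Y=Y^\top,\quad Y\one=0,
\end{equation}
in the unknowns $Y\in\R^{n\times n}$ and $\zeta\in\R^n$. By (\ref{init}), one solution is $\zeta=\eta(0)$ and
\[
Y=Y_0:=K_nx(0)x(0)^\top K_n .
\]

\begin{theorem}\label{thm3}
Consider (\ref{sys}) with either law. Suppose that Assumption~\ref{ass} holds, $x(0)$ is generic, and one of the following is true.

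(a) The record has $(n+7)^3$ rounds.

(b) The record has $(n+7)^3$ sweeps, all $\sigma_i>0$, the graph has no leaves, and no eigenvector of $L$ has a zero entry.

Then $Y$ is a multiple of $Y_0$ in every solution of (\ref{lin}).
\end{theorem}
{\bf Proof}: For a quadratic form in the initial state, its \emph{lift} is the trace of its matrix times $Y$. Equation $k$ of (\ref{lin}) has the form $e^{\beta t_k}\tilde P(t_k)=\tilde S$, where $\tilde P$ is the lift of $P$. The tuple $w=(Y,\zeta)$ has at most $M$ free entries. As in step (ii) above, at most $M$ instants are not good, and at a good instant $\tilde P$ is a multiple of $P$, possibly zero. Within a block of good instants, this proportionality survives every substitution for the times.

In both cases we shall find $\mu$ such that
\[
U:=L\Phi(Y-\mu Y_0)\Phi^\top L=0.
\]
Since $L\Phi$ is injective on $\one^\perp$, this proves the theorem.

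(a) Take a good window. By Lemma~\ref{window}(c), the lift of $F(z(h))$ equals $\mu F(z(h))$. Setting $h=0$ shows that $\mu$ does not depend on $j,m$. The coefficient of $h_1h_2^2$ gives
\[
(L^2)_{jm}\,U_{jm}\,F(L\delta_j)=0,
\]
so $U_{jm}=0$ if $(L^2)_{jm}\ne0$. If $(L^2)_{jm}=0$, the coefficient of $h_1h_2$ gives $U_{jm}F(L\delta_m,L\delta_j)=0$.

It remains to find a substitution for the late times with $F(L\delta_m,L\delta_j)\ne0$. By Lemma~\ref{graph}(a), some $n-2$ steps take $L\delta_m,L\delta_j$ to states $y,y'$ whose velocities $v,v'$ satisfy $v_iv_i'\ne0$. Add one step of length $g$, and give the remaining instants its time. Suppose that the bilinear form of $f_i$ vanishes on this pair for all $g$ and $t$. Its value at the time of the last step gives $\sigma_iq_i(y+gv,y'+gv')\equiv0$, so $\sigma_iq_i(v,v')=0$. But then its leading coefficient at $g=0$ is $d_iv_iv_i'\ne0$, a contradiction.

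(b) Take $n+1$ consecutive sweeps of good instants, starting at time $T$. Let $k$ be the first instant of the last sweep, and let $i=i_k$. Give the time $T$ to the first sweep, and use the next $n-1$ sweeps as steps of complex lengths $g_r$.

The eigenvalues of $L$ are simple, since a larger eigenspace contains a vector with a zero entry. Let $\lambda_\nu$ be the positive ones, with orthonormal eigenvectors $v^\nu$. The steps multiply the component along $v^\nu$ by $\pi_\nu=\prod_r(1-g_r\lambda_\nu)$. By interpolation, $\pi$ takes every value in $\mathbb C^{n-1}$.

All components of $z$ along the $v^\nu$ are nonzero. So, by the case $\sigma_i>0$ in the proof of Lemma~\ref{window}(a), the coefficients of $f_i^0$ at the final state are coprime quadratic forms in $\pi$. Their lifts are quadratic forms in $\pi$, and the two triples are proportional. By coprimality the ratio is a polynomial, and by degree it is a constant $\mu$. The coefficient of $\pi_\nu\pi_\kappa$ now gives
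\[
\big((v^\nu)^\top Uv^\kappa\big)\,f_i^0(v^\nu,v^\kappa;t)\equiv0,
\]
where the last factor is the bilinear form of $f_i^0(t)$. If $q_i(v^\nu,v^\kappa)\ne0$, this factor is nonzero at $t=0$. Otherwise it equals $d_i\lambda_\nu\lambda_\kappa v^\nu_iv^\kappa_it^2\not\equiv0$. Hence $U=0$. \hfill$\square$

\begin{remark}
The sweeps in (b) always occur, and the eigenvector condition holds for almost all weights on any connected graph. For agent $i$, it says that the observability determinant of $(L,\delta_i^\top)$ is nonzero. This is a polynomial in the weights, so one example on a spanning tree suffices. Grow the tree from $i$, attaching each new agent by a very small weight. The old positive eigenvalues remain simple, and their eigenvectors remain nonzero at $i$. The new eigenvector is close to the centered unit vector of the new agent, which is also nonzero at $i$.
\end{remark}

\begin{remark}
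If $\eta(0)$ is known, then under Theorem~\ref{thm3} the system (\ref{lin}) with $\zeta=\eta(0)$ has the unique solution $Y_0$. It gives all differences $x_i(0)-x_j(0)$ up to one common sign. Its coefficients are smooth in the times, so small time-stamp errors of size $\varepsilon$ change the least-squares solution by $O(\varepsilon)$. The constant depends on the execution, and we do not bound it.
\end{remark}

\section{EXAMPLES}\label{ex}

The four-agent network simulated in \cite{yi} has $\beta=\xi_i=\theta_i=1$, $\sigma_i=\frac12$ and $\eta_i(0)=10$. Evaluating the forms at $\delta_1$ and $\delta_3$ verifies Assumption~\ref{ass} for both laws. Thus, under (C) and for almost every initial state, a long enough exact list of its triggering times and senders determines its Laplacian.

Our second example shows that cascades can hide the state under (D). Take the complete graph on four agents with unit weights, and
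\[
\beta=100,\quad\sigma_i=\tfrac38,\quad\xi_i=\theta_i=\eta_i(0)=1.
\]
Assumption~\ref{ass} holds. Let $y=K_4x(0)$ be close to $(1,1,-1,-1)^\top$, with $y_1^2>y_i^2$ for $i\ne1$. We claim that agent 1 initiates every instant and that all others follow.

Suppose that this holds up to $t_k$, so that $K_4\hat x=\varphi y$ for a scalar $\varphi>0$, and that $\eta_i(t_k)\le\varphi^2$ for all $i$. With $s=t-t_k$,
\[
f_i=\varphi^2\big[(48s^2-\tfrac38)y_i^2-\tfrac3{32}\|y\|^2\big].
\]
For $i\ne1$ and $\kappa=y_i^2/y_1^2<1$, we have had $f_i<\kappa f_1$ since time $0$, and hence $\eta_i>\kappa\eta_1$. So agent 1 is the next initiator. Since $f_i\ge-\varphi^2$, we have $\eta_i\le\varphi^2(e^{-100s}+0.01)$. The next instant therefore has $s\in(0.12,0.13)$, and at that time $\eta_i\le0.02\varphi^2$ and $f_i\ge-0.01\varphi^2$ for all $i$.

A broadcast multiplies the sender's held deviation from the average by $1-4s\in(0.48,0.52)$. Once an agent of the opposite sign has broadcast, $q_i(\hat x)$ of a silent agent has fallen from above $3.9\varphi^2$ to below $3.4\varphi^2$. Then $f_i>0.08\varphi^2>\eta_i$, so that agent broadcasts too. Thus all four broadcast, and $\eta_i\le(1-4s)^2\varphi^2$ completes the induction.

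On this open set of initial states, the entire record depends only on $y_1^2$ and $\|y\|^2$. A curve of states that are not related by scale and offset shares each record. So rounds cannot be replaced by sweeps in Theorem~\ref{thm2}, and the eigenvector condition in Theorem~\ref{thm3}(b) cannot be omitted.

\section{CONCLUSION}\label{con}

Under Assumption~\ref{ass} and for almost every initial state, the dynamic triggering laws of \cite{yi} produce algebraically independent triggering times. With enough solo broadcasts, which always occur under the continuous law, a finite exact record determines the weighted graph, and the states up to scale and offset. In this setting, encrypting the messages does not conceal either. Our proofs do not cover unequal decay rates or the time-dependent thresholds given by $\xi_i=0$. It also remains open how much can be recovered from noisy time stamps, and whether an unknown graph can be recovered efficiently.

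\end{document}
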